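# Limits of Secret Client Sampling for Federated Mean Estimation with Heterogeneous Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Hu and Kotevska choose sampling ratios for clients with different privacy budgets by minimizing an error bound for one algorithm. We ask what any algorithm can achieve under their participation constraint. The task is to estimate the mean of a distribution on the unit ball of $\mathbb R^d$ from $n$ clients in $T$ rounds, each of which reads a secret cohort of at most $r$ clients. Messages may be arbitrary and adaptive, but no secret is carried between rounds. Only the whole transcript must be $(\epsilon_i,\delta)$-private for client $i$. For bounded budgets and small $\delta$ (at most $c/n$, with $\delta\log(1/\delta)\le\min_i\epsilon_i^2$), we prove that the mean squared error is
$$\Omega\left(\min\left\{1,\ \frac{d}{Tr^2\log\big(1+E^2/(Tr^2)\big)}\right\}\right),\qquad E=\sum_i\epsilon_i .$$
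If $d\ge n$ and $T$ is at least a fixed power of $1/\delta$, sampling in proportion to the budgets attains this bound with $E/\sqrt{\log(1/\delta)}$ in place of $E$. It is then optimal up to a constant whenever $r\sqrt T\log(1/\delta)\le E$. We extend both bounds to every dimension and, for $d\ge n$, to every choice of per-group sampling ratios.

## I. Introduction

Federated learning (FL) contacts only a small cohort of clients in each round. Under client-level differential privacy (DP), the random choice of this cohort also serves to amplify privacy [2], [3]. When privacy budgets differ, the system must decide which clients receive the limited places in the cohort.

Xu, Hu and Kotevska [1] study this decision for their algorithm GDPFed. It groups clients by budget and releases one noisy sum per group in each round. They allocate $r$ places among the groups by numerically minimizing a convergence bound, and they sparsify the sums to reduce the error further. Their analysis does not say how much more could be gained from other ratios, non-Gaussian noise, biased compression, or adaptive use of earlier rounds.

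We bound all of these gains at once for mean estimation. There are two difficulties. A protocol with secret cohorts need not be private on the cohort it actually reads, so there is no per-round guarantee to start from. Also, clients are reused, so their data become dependent given the transcript.

Our contributions are as follows. All of them concern protocols without secret state across rounds, with bounded budgets and small $\delta$ (Assumption 1). The upper bounds also need secret cohorts and $T\ge\delta^{-\gamma}$ for a fixed $\gamma>0$.

- **A lower bound for arbitrary mechanisms** (Theorem 1). It holds in every dimension and uses only end-to-end $(\epsilon_i,\delta)$-DP.
- **A sampling rule that meets it** (Theorem 2). The ratios are proportional to the budgets, truncated at a common level. The two bounds differ by $O(\log(1/\delta))$ in general. They agree up to constants when participation is scarce. They also agree for all cohort sizes among protocols satisfying a Hellinger condition typical of Gaussian noise.
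- **The error of each allocation among groups** (Theorem 3). For $d\ge n$, it is governed by the $\ell_1$ norm of an explicit vector if the groups are aggregated jointly. It is governed by the $\ell_2$ norm if they are aggregated separately, as in GDPFed.
- **A limit on amplification** (Section VI). The closed-form calibration in [1, Theorem 1] fails for small $Tr^2$, and no other mechanism in our model achieves the accuracy that it would imply.

Section II gives the model and Section III discusses earlier work. Sections IV and V state the lower and upper bounds, Section VI applies them to GDPFed, and Section VII concludes. Proofs are in the appendices.

## II. System Settings and Preliminary

### A. Protocols and Attack Model

Client $i\in[n]$ holds a vector $x_i$ in the Euclidean unit ball of $\mathbb R^d$. A protocol produces a transcript $Y=(Y_0,\dots,Y_N)$ with values in standard Borel spaces. The entry $Y_0$ contains the server's coins and is independent of the data. Each release $t\ge1$ uses fresh secret randomness in two steps.

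1. A cohort $S_t\subseteq[n]$ is drawn from a distribution determined by $Y_{<t}$.
2. The message $Y_t$ is drawn from a distribution determined by $Y_{<t}$, $S_t$ and $(x_i)_{i\in S_t}$.

Both distributions are arbitrary. A **$(T,r)$-protocol** has $N=T$ and always $|S_t|\le r$.

The adversary sees $Y$. A message may disclose its cohort, so our lower bounds also apply when the server knows whom it sampled. With ideal secure aggregation, GDPFed and its sparsified variant are $(T,r)$-protocols.

The model excludes secrets that persist across releases, such as correlated noise or a hidden shuffled order. Some such restriction is necessary. An aggregator with secret memory could read every client in $\lceil n/r\rceil$ rounds and then act as a trusted curator.

### B. Estimation Task

The $x_i$ are drawn independently from an unknown distribution $\mathcal D$ on the unit ball with mean $\theta$. The server outputs $\hat\theta(Y)$, and its **risk** is $\sup_{\mathcal D}\mathbb E\|\hat\theta-\theta\|^2$. This error is the squared gradient norm at $\hat\theta$ of the smooth population objective $\vartheta\mapsto\frac12\mathbb E\|\vartheta-x\|^2$.

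### C. Differential Privacy

Let $P_x$ be the law of $Y$ on input $x$. Write $\ell=\log(1/\delta)$ and $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Definition 1.** A protocol is **private** if, for each $i$, all inputs $x,x'$ differing only in client $i$, and all events $U$,
$$P_x(U)\le e^{\epsilon_i}P_{x'}(U)+\delta .$$
It is **regular** if it is private and these pairs also satisfy $\mathsf H^2(P_x,P_{x'})\le\epsilon_i^2/\ell$.

For example, $\rho_i$-zCDP with the usual conversion $\epsilon_i=\rho_i+2\sqrt{\rho_i\ell}$ [4] implies regularity, because $\mathsf H^2\le\mathrm{KL}\le\rho_i$. The add/remove guarantee $(\epsilon,\delta)$ used in [1] implies our replacement guarantee with parameters $(2\epsilon,(1+e^\epsilon)\delta)$.

**Assumption 1 (Bounded Budgets, Small $\delta$).** For a fixed $\bar\epsilon\ge1$, all $\epsilon_i\le\bar\epsilon$. Moreover, $\delta\ell\le\min_i\epsilon_i^2$ and $0<\delta\le c_*/n$, where $c_*\le1/16$ is a sufficiently small constant depending on $\bar\epsilon$.

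**Assumption 2 (Enough Rounds; Upper Bounds Only).** For a fixed $\gamma>0$, $T\ge\delta^{-\gamma}$.

Positive constants $c,C$ may change from line to line. They depend only on $\bar\epsilon$ and, in upper bounds, on $\gamma$.

## III. Related Work

### A. Limits of Subsampling

Inverting the central limit formula $\mu=q\sqrt{T(e^{1/\sigma^2}-1)}$ for the subsampled Gaussian mechanism [5] already suggests the logarithm in our rate. Other work on Gaussian noise studies the effect of batch size [6], the choice of sampling scheme [7], and a floor on the noise multiplier [8]. These results do not constrain other mechanisms.

The closest lower bounds are due to Menart and Nikolov [9]. For nonsmooth optimization, they show that small batches are costly if each oracle reply is zCDP on its batch. Under end-to-end privacy alone, they prove that $\tilde\Omega(\sqrt d/\alpha)$ gradient queries are needed for accuracy $\alpha$. This corresponds to squared error $\tilde\Omega(d/(Tr)^2)$, and it allows secret memory. Without such memory, our bound is larger by a factor of $T$, up to logarithms.

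Asi et al. prove message lower bounds for unbiased or summation protocols in the shuffle model [10]. They also prove lower bounds for selection from Gaussian aggregates under compositional accounting [11]. We assume neither unbiasedness nor a particular accountant.

### B. Heterogeneous Privacy

Budget-dependent sampling appears in [12], [13]. Sampling probabilities are optimized against convergence upper bounds in [1], [14]. Truncating large budgets is known to be optimal for scalar means with a trusted curator [15], and we borrow that idea. Federated minimax bounds such as [16] concern sites that privatize their own messages, without amplification.

Our proof starts from the fingerprinting method [17], [18]. Its main new ingredient is Lemma 4, which limits how many clients one release can be sensitive to when the cohort is hidden and data are reused.

## IV. A Lower Bound for Arbitrary Mechanisms

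### A. The Rate

For $a>0$ and $b\ge0$, let
$$\Phi(a,b)=a\sqrt{\log(1+b^2/a^2)},\qquad \Phi(0,b)=0 .$$
For $h\in(0,\infty)^n$ and $s>0$, let $h^s_i=\min\{h_i,s\}$, and define
$$\Psi(h)=\min\left\{1,\ \frac1{rT}+\min_{s>0}\left[\frac{\|h^s\|_2^2}{\|h^s\|_1^2}+\frac{d}{\Phi^2(r\sqrt T,\|h^s\|_1)}\right]\right\}.$$
The inner minimum is attained at some $s\in[\min_ih_i,\max_ih_i]$.

Since $\log(1+u^2)\le\min\{u^2,u\}$, we have $\Phi^2(a,b)\le\min\{b^2,ab\}$. Hence, for $h\in(0,\bar\epsilon]^k$ and $\rho\ge1$,
$$\frac{\|h\|_2^2}{\|h\|_1^2}+\frac1{\rho T}\le\frac{2\bar\epsilon^2k}{\Phi^2(\rho\sqrt T,\|h\|_1)}.\tag{1}$$
As $\Phi$ increases in $b$, it follows that for $h\in(0,\bar\epsilon]^n$,
$$\Psi(h)\ge\min\left\{1,\frac d{\Phi^2(r\sqrt T,\|h\|_1)}\right\},\quad\text{with equality up to a constant if }d\ge n.\tag{2}$$

### B. Main Result

**Theorem 1 (Lower Bound).** Under Assumption 1, every private $(T,r)$-protocol has risk at least $c\,\Psi(\epsilon)$. Every regular $(T,r)$-protocol has risk at least $c\,\Psi(\epsilon/\sqrt\ell)$.

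*Proof.* See Appendices A and B.

**Remark 1.** The bound in the abstract follows from (2). When $Tr^2\gg E^2$, its denominator is about $E^2$, as with a trusted curator. When $Tr^2\ll E^2$, larger budgets help only logarithmically. Doubling the cohort is worth as much as quadrupling the number of rounds.

**Remark 2.** The proof follows the increments of each client's likelihood ratio. Privacy bounds their sum of squares over time. The cohort size bounds their sum over clients at each time. We use the second bound where a client's fingerprint has ordinary size and the first where it is unusually large. Balancing the two gives $\Phi$.

## V. Sampling Ratios that Meet the Bound

### A. Budget-Proportional Sampling

The following estimate provides the calibration. It covers noise multipliers well below one.

**Lemma 1 (Subsampled Gaussian Noise).** Under Assumptions 1 and 2, there is $c_0=c_0(\bar\epsilon,\gamma)>0$ with the following property. Let $q\in(0,1]$ and $\kappa=\epsilon_i/(q\sqrt{T\ell})$. Suppose that $\|v_t\|^2,\|v_t'\|^2\le c_0\log(1+\kappa^2)$ for all $t$. Let
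$$P=\bigotimes_{t=1}^T\big[(1-q)\mathcal N(0,I)+q\,\mathcal N(v_t,I)\big],$$
and define $P'$ in the same way from the $v_t'$. Then $P(U)\le e^{\epsilon_i}P'(U)+\delta$ for every event $U$, and $\mathsf H^2(P,P')\le\epsilon_i^2/\ell$.

*Proof.* See Appendix C.

**Algorithm 1.** The inputs are a client set $G$, an integer quota $\rho\ge1$, and working budgets $0<e_i\le\epsilon_i/\sqrt\ell$ with sum $b$.

1. Set $\pi_i=\rho e_i/(2b)$ and $q_i=\min\{1,\pi_i\}$.
2. Set $a=\frac1{2\bar\epsilon}\sqrt{c_0\log(1+b^2/(\rho^2T))}$ and $a_i=a\pi_i/q_i$.
3. Scan the clients into blocks, opening a new block whenever the current sum of the $q_i$ would exceed $1$.
4. In each round, each block independently and secretly selects at most one client, choosing $i$ with probability $q_i$. Release $Y_t=\sum_{i\in S_t}a_ix_i+\mathcal N(0,I)$.
5. Output $\hat\theta=\sum_tY_t/(TZ)$, where $Z=\sum_iq_ia_i=a\rho/2$.

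Any two consecutive blocks have total mass above $1$, and $\sum_iq_i\le\rho/2$. So there are at most $\rho$ blocks, and the quota is respected.

**Theorem 2 (Upper Bound).** Under Assumptions 1 and 2, Algorithm 1 is regular and has risk at most
$$\frac{\|e\|_2^2}{\|e\|_1^2}+\frac2{\rho T}+\frac{Cd}{\Phi^2(\rho\sqrt T,\|e\|_1)}.\tag{3}$$
Consequently, some regular $(T,r)$-protocol has risk at most $C\,\Psi(\epsilon/\sqrt\ell)$.

**Corollary 1 (Minimax Risk).** Under Assumptions 1 and 2:

1. The minimax risk of regular $(T,r)$-protocols is $\Theta(\Psi(\epsilon/\sqrt\ell))$.
2. The minimax risk of private $(T,r)$-protocols lies between $c\Psi(\epsilon)$ and $C\ell\,\Psi(\epsilon)$.
3. The latter risk is $\Theta(\Psi(\epsilon))$ if $r\sqrt T\ell\le n\min_i\epsilon_i$, or if $d\ge n$ and $r\sqrt T\ell\le E$.

*Proof.* Both statements are proved in Appendix D.

### B. Prescribed Per-Group Ratios

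Partition the clients into groups $\mathcal G_1,\dots,\mathcal G_M$ with integer quotas $r_m\ge0$ summing to $r$. In the notation of [1], $r_m=q_m|\mathcal G_m|$.

A **joint** protocol makes $T$ releases, each with $|S_t\cap\mathcal G_m|\le r_m$ for every $m$. A **separate** protocol makes $M$ releases in each of $T$ rounds. The $m$-th of these reads at most $r_m$ clients, all from $\mathcal G_m$. GDPFed is separate. Define
$$\Phi_m(h)=\Phi\Big(r_m\sqrt T,\sum_{i\in\mathcal G_m}h_i\Big),\qquad \Gamma_{\rm joint}=\Big(\sum_m\Phi_m\Big)^2,\qquad\Gamma_{\rm sep}=\sum_m\Phi_m^2 .$$

**Theorem 3 (Risk of an Allocation).** Fix the quotas and either kind of protocol, and let $\Gamma$ be the corresponding quantity. Under Assumption 1, the risk is at least $c\min\{1,d/\Gamma(h)\}$, where $h=\epsilon$ for private protocols and $h=\epsilon/\sqrt\ell$ for regular ones. If Assumption 2 also holds and $d\ge n$, some regular protocol of that kind has risk at most $C\min\{1,d/\Gamma(\epsilon/\sqrt\ell)\}$.

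*Proof.* See Appendix E.

**Remark 3.** The function $\varphi(x)=\sqrt{\log(1+x^2)}$ is concave on $[0,\infty)$. Indeed, with $u=x^2$,
$$\varphi'(x)^2=\frac{u}{(1+u)\log(1+u)}\cdot\frac1{1+u}$$
is a product of positive decreasing functions. Jensen's inequality therefore gives $\sum_m\Phi_m\le\Phi(r\sqrt T,\|h\|_1)$, with equality when each quota is proportional to its group's total budget. If budgets are constant within groups, this rule is $q_m\propto\epsilon_m$.

## VI. Consequences for GDPFed

### A. Sampling Ratios and Aggregation

The choice of ratios can matter polynomially, whatever mechanism is used. Let $n$ be a large fourth power, and take $d=n$, $r=T=\sqrt n$ and $\delta=n^{-2}$. Give budget $1$ to a group of $n^{3/4}$ clients and budget $n^{-1/2}$ to the rest. With equal sampling ratios, $\Gamma_{\rm joint}(\epsilon)=O(n\log n)$, so every private protocol has risk $\Omega(1/\log n)$. Algorithm 1 has risk $O(\log n/\sqrt n)$.

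The ratios found numerically in [1] are close to proportional. For three equal groups with budgets $(0.5,1.5,3)$ and $2\%$ participation, they are $(0.69,1.89,3.42)\%$. The proportional ratios are $(0.6,1.8,3.6)\%$.

For any quotas, $1\le\Gamma_{\rm joint}/\Gamma_{\rm sep}\le M$. The ratio equals $M$ when the groups have equal quotas and equal total budgets.

### B. Noise Calibration

Theorem 1 of [1] asserts that the noise variance $\sigma^2=7q^2T(\epsilon+2\ell)/\epsilon^2$ is sufficient, with no lower limit on $q^2T$. Take one group, $\epsilon=1$, clipping threshold $1$, and linear losses for which client $i$'s update is $x_i$. Averaging the released sums then has risk at most
$$\frac1n+\frac1{rT}+\frac{7d(1+2\ell)}{n^2}.$$
For $d=n$, $\delta=n^{-1.1}$ and $r=T=n^{1/4}$, this tends to zero. By our Theorem 1, every private protocol with these parameters has risk bounded away from zero. The calibration therefore fails in its stated generality, even if cohorts are secret. We make no claim about the noise levels used in the experiments of [1].

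The earlier Gaussian calibration of [3] does have a side condition, $\epsilon=O(q^2T)$. Our bound shows that a condition of this kind is needed for every mechanism in the model. If $d\ell/E^2\to0$, then by Theorem 1 and (2), risk $O(d\ell/E^2)$ requires
$$Tr^2=\Omega\big(E^2/(\ell\log\ell)\big).$$

## VII. Conclusion

Under Assumptions 1 and 2, a Gaussian sum with sampling proportional to truncated budgets is minimax optimal, up to constants, among regular $(T,r)$-protocols for mean estimation. When participation is scarce, it is optimal among all private $(T,r)$-protocols. Otherwise a gap of $O(\log(1/\delta))$ remains for that larger class. Our lower-bound constants deteriorate exponentially in $\bar\epsilon$. Very large budgets and secretly correlated cohorts remain open.

## Appendix A. Bounding the Total Influence of the Clients

Throughout, $h=\epsilon$ for private protocols and $h=\epsilon/\sqrt\ell$ for regular ones. In both cases, inputs differing only in client $i$ satisfy
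$$\mathsf H^2(P_x,P_{x'})+\delta\le Ch_i^2.\tag{4}$$
For regular protocols, this follows from Assumption 1. For private protocols, note that densities $p\ge p'$ satisfy
$$(\sqrt p-\sqrt{p'})^2\le2(p-e^{\epsilon_i}p')_++2(e^{\epsilon_i/2}-1)^2p'.$$
Adding the symmetric case gives $\mathsf H^2\le4\delta+2(e^{\epsilon_i/2}-1)^2$, which implies (4).

### 1) The hard distribution

Draw $z$ uniformly from $[-1,1]^d$. Given $z$, draw $X_1,\dots,X_n\in\{\pm1\}^d$ with independent entries and $\mathbb E[X_i\mid z]=z$. Client $i$ holds $X_i/\sqrt d$, and we identify inputs with their sign vectors.

Let $f(Y)$ be the projection of $\sqrt d\,\hat\theta$ onto $[-1,1]^d$. The risk is at least $R=\mathbb E\|f-z\|^2/d$. Define
$$J_i=\mathbb E\langle f,X_i-z\rangle,\qquad F_t=\mathbb E[f\mid X,Y_{\le t}],\qquad\Delta_t=F_t-F_{t-1},$$
using versions of $F_t$ with values in the cube and $F_N=f$. Given $X$, the transcript is independent of $z$. Orthogonality of martingale increments therefore gives
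$$\sum_{t=1}^N\mathbb E\|\Delta_t\|^2\le\mathbb E\|f-\mathbb E[f\mid X]\|^2\le dR.\tag{5}$$

**Lemma 2 (Fingerprinting [18]).** $\sum_iJ_i\ge d/3-dR$.

*Proof.* Differentiating the product law of $X$ gives
$$(1-z_j^2)\,\partial_j\mathbb E[f_j\mid z]=\sum_i\mathbb E[f_j(X_{ij}-z_j)\mid z].$$
By integration by parts, the left side has mean $2\mathbb E[z_jf_j]\ge\frac13-\mathbb E(f_j-z_j)^2$. Sum over $j$. ∎

### 2) Stopped likelihood ratios

There are finitely many cohorts and inputs. Given $y_{<t}$, let $\nu_t$ be the average of the corresponding message distributions. Let $\nu$ be the transcript law built from the law of $Y_0$ and the kernels $\nu_t$.

Let $g_{t,S}(x)$ be the conditional probability of cohort $S$, multiplied by the $\nu_t$-density of $y_t$ given $S$ and $x$. We suppress the argument $y_{\le t}$. The model has two consequences:
$$g_{t,S}(x)\text{ depends on }x\text{ only through }x_S,\qquad\int g_{t,S}(x)\,d\nu_t=\Pr(S_t=S\mid y_{<t}),\tag{6}$$
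where the last probability does not depend on $x$. Put
$$k_t=\sum_Sg_{t,S},\qquad k^i_t=\sum_{S\ni i}g_{t,S},\qquad p_t=\prod_{j=1}^tk_j .$$
Then $p_t(x)$ is the $\nu$-density of $Y_{\le t}$ under $P_x$.

Fix $x,x'$ differing only in client $i$, and write $P=P_x$ and $P'=P_{x'}$. Let $B=e^{2\bar\epsilon}$ and $L_t=p_t(x')/p_t(x)$, with $0/0=0$. Let $\tau$ be the first $t$ with $L_t\notin[1/B,B]$, or $\infty$ if there is none. Define
$$D_t=(L_t-L_{t-1})\mathbf 1\{\tau>t\}.$$

**Lemma 3.** With $\Delta_t$ evaluated at $X=x$,
$$\Big\|\mathbb E_{P'}f-\mathbb E_Pf-\sum_t\mathbb E_P[D_t\Delta_t]\Big\|\le C\delta\sqrt d,\qquad\sum_t\mathbb E_PD_t^2\le Ch_i^2 .$$

*Proof.* The event $U=\{\tau\le N,\ L_\tau>B\}$ satisfies $P(U)\le P'(U)/B$. Privacy gives $P'(U)\le e^{-\bar\epsilon}P'(U)+\delta$, so both probabilities are at most $2\delta$. Exits below $1/B$ are symmetric. Thus $\{\tau\le N\}$ has probability at most $4\delta$ under each law.

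For every bounded function $\phi_t$ of $Y_{\le t}$,
$$\mathbb E_P[D_t\phi_t]=\mathbb E_{P'}[\phi_t;\tau>t]-\mathbb E_P[L_{t-1}\phi_t;\tau>t].\tag{7}$$

First take $\phi_t=\Delta_t$. Since $\mathbb E_P[L_{t-1}\Delta_t;\tau\ge t]=0$, summing (7) gives
$$\sum_t\mathbb E_P[D_t\Delta_t]=\mathbb E_{P'}[F_{N\wedge(\tau-1)}-F_0]+\mathbb E_P[L_{\tau-1}\Delta_\tau;\tau\le N].$$
Here $\mathbb E_{P'}F_0=\mathbb E_Pf$, because $Y_0$ is independent of the data. Also, $F_{N\wedge(\tau-1)}=f$ unless $\tau\le N$. The first claim follows from $\|F_t\|\le\sqrt d$ and $L_{\tau-1}\le B$.

Next take $\phi_t=(L_{t-1}-1)\mathbf 1\{\tau\ge t\}$. Then $\mathbb E_{P'}\phi_t=\mathbb E_P[L_{t-1}\phi_t]$, so (7) gives
$$|\mathbb E_P[D_t\phi_t]|\le B\,P'(\tau=t)+B^2P(\tau=t).$$
These bounds sum to at most $C\delta$. Moreover,
$$\sum_t(D_t^2+2D_t\phi_t)=(L_{N\wedge(\tau-1)}-1)^2\le(1+\sqrt B)^2(\sqrt{L_N}-1)^2+B^2\mathbf 1\{\tau\le N\}.$$
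Take expectations under $P$ and apply (4). ∎

### 3) The effect of the cohort size

Write $x^{i\leftarrow u}$ for $x$ with its $i$-th vector replaced by $u$. Given $z$, let $u$ be a fresh copy of $X_1$, independent of $(X,Y)$. Let $D_{i,t}$ be $D_t$ for the pair $(X,X^{i\leftarrow u})$, evaluated at $Y\sim P_X$. Write $\mathbb E_u$ for the average over $u$ alone.

**Lemma 4.** If $|S_t\cap G|\le\rho$ always, then $A_t=\sum_{i\in G}\mathbb E_u|D_{i,t}|$ satisfies $\mathbb EA_t^2\le C\rho^2$.

*Proof.* Condition on $z$, drop the subscript $t$, and write $p=p_{t-1}$. Let $I_i$ indicate that $\tau>t$ for the pair $(X,X^{i\leftarrow u})$. Cohorts that omit $i$ cancel, so
$$D_{i,t}=I_iL_{t-1}\frac{k^i(X^{i\leftarrow u})-k^i(X)}{k(X)}.$$
Since $\sum_{i\in G}k^i\le\rho k$, we have $A_t\le B(\rho+\Lambda)$, where
$$\Lambda=\sum_{i\in G}\mathbb E_u\frac{I_i\,k^i(X^{i\leftarrow u})}{k(X)}.$$
Expand $\Lambda^2$ using a second fresh copy $v$, and drop the indicator in the second factor. The density of $Y_{\le t}$ is $p(X)k(X)$, so
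$$\mathbb E\Lambda^2\le\int\sum_{i,j\in G}\sum_{S\ni j}\mathbb E_{X,u,v}\left[p(X)\,\frac{I_i\,k^i(X^{i\leftarrow u})}{k(X)}\,g_S(X^{j\leftarrow v})\right]d\nu.\tag{8}$$
Inside this integral, $X,u,v$ have their product law given $z$. When $I_i=1$,
$$p(X)\le B\,p(X^{i\leftarrow u}),\qquad0<k(X^{i\leftarrow u})\le B^2k(X).\tag{9}$$

*Terms with $i\in S$.* By (9), the fraction in (8) is at most $B^2$. Integrate first over $y_t$, using (6), and then over $y_{<t}$. Each cohort contains at most $\rho^2$ pairs $(i,j)$ from $G$, so these terms total at most $B^2\rho^2$.

*Terms with $i\notin S$.* Put $X'=X^{i\leftarrow u}$. By (6), $g_S(X^{j\leftarrow v})=g_S((X')^{j\leftarrow v})$. For fixed $i,j$, inequality (9) bounds the sum over these $S$ by
$$B^3\,p(X')\,\frac{k^i(X')}{k(X')}\,k^j((X')^{j\leftarrow v}).$$
The pair $(X',v)$ has the same law as $(X,v)$, so we may replace $X'$ by $X$ in each expectation. These terms therefore total at most
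$$B^3\int\mathbb E_{X,v}\Big[p(X)\sum_{i\in G}\frac{k^i(X)}{k(X)}\sum_{j\in G}k^j(X^{j\leftarrow v})\Big]d\nu.$$
The sum over $i$ is at most $\rho$ pointwise. By (6), the sum over $j$ has $\nu_t$-integral at most $\rho$.

Together, the two cases give $\mathbb E\Lambda^2\le(B^2+B^3)\rho^2$. ∎

### 4) Combining the two bounds

**Lemma 5.** Suppose that $|S_t\cap G|\le\rho_t$ always, for deterministic $\rho_t$. Let $W=\sum_t\rho_t^2$ and $V_G=\sum_{t:\rho_t>0}\mathbb E\|\Delta_t\|^2$. For all weights $w_i\in[0,1]$,
$$\sum_{i\in G}w_iJ_i\le C\sqrt{V_G}\ \Phi\Big(\sqrt W,\sum_{i\in G}w_ih_i\Big)+C\delta d|G|.$$

*Proof.* Given $z$, the input $X^{i\leftarrow u}$ has the law of $X$, and $u-z$ is centered and independent of $X$. Thus
$$J_i=\mathbb E\big\langle u-z,\ \mathbb E_{P_{X^{i\leftarrow u}}}f-\mathbb E_{P_X}f\big\rangle.$$
Put $U_t=\langle u-z,\Delta_t\rangle$. Since $\|u-z\|\le2\sqrt d$, Lemma 3 gives
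$$J_i\le\sum_t\mathbb E|D_{i,t}U_t|+C\delta d.$$
Releases with $\rho_t=0$ have $D_{i,t}=0$ for $i\in G$, and we omit them. This also settles the case $W=0$.

The vector $\Delta_t$ does not depend on $u$. Hoeffding's inequality gives $\Pr_u(|U_t|>\xi\|\Delta_t\|)\le2e^{-\xi^2/2}$ for $\xi\ge0$. Integrating this tail, for $\lambda\ge0$,
$$\mathbb E_u(|U_t|-\lambda\|\Delta_t\|)_+^2\le4e^{-\lambda^2/2}\|\Delta_t\|^2.$$
Now use $|U_t|\le\lambda\|\Delta_t\|+(|U_t|-\lambda\|\Delta_t\|)_+$.

By Cauchy–Schwarz and Lemma 4, the first part contributes at most
$$\lambda\sum_t\mathbb E[A_t\|\Delta_t\|]\le C\lambda\sqrt{WV_G}.$$
By Cauchy–Schwarz and Lemma 3, the second part contributes at most $Cb\,e^{-\lambda^2/4}\sqrt{V_G}$, where $b=\sum_{i\in G}w_ih_i$.

Choose $\lambda^2=2\log(1+b^2/W)$. Then $\lambda\sqrt W=\sqrt2\,\Phi(\sqrt W,b)$. Also $be^{-\lambda^2/4}\le\Phi(\sqrt W,b)$, because $\xi/(1+\xi)\le\log(1+\xi)$. ∎

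## Appendix B. Proof of Theorem 1

We may assume $R\le1/12$. Choose $c_*$ so that the error term $C\delta dn$ in Lemma 5 is at most $d/12$. For $w\in[0,1]^n$, conditional independence of the $X_i$ gives
$$\sum_i(1-w_i)J_i=\mathbb E\Big\langle f-z,\sum_i(1-w_i)(X_i-z)\Big\rangle\le d\sqrt R\,\|\mathbf 1-w\|_2.$$
Combine this with Lemma 2, inequality (5), and Lemma 5 for $G=[n]$:
$$\frac d6\le C\sqrt{dR}\,\Big[\Phi(r\sqrt T,\langle w,h\rangle)+\sqrt d\,\|\mathbf 1-w\|_2\Big].\tag{10}$$

Let $\alpha(s)=\|h^s\|_2^2/\|h^s\|_1^2$ and $\beta(s)=d/\Phi^2(r\sqrt T,\|h^s\|_1)$. Put $s_*=\max_ih_i$. Taking $w=\mathbf 1$ in (10) gives $R\ge c\beta(s_*)$.

Next take $w=\mathbf 1-h^s/s$. Then $\langle w,h\rangle\le\|h^s\|_1$. Also $\|\mathbf 1-w\|_2^2\le1/\alpha(s)$, because $\|h^s\|_2^2\le s\|h^s\|_1$. Hence $R\ge c\min\{\alpha(s),\beta(s)\}$ for every $s$.

If $\beta(s_*)\ge\alpha(s_*)$, use the first of these bounds. Otherwise, since $\alpha\le1$ and $\beta(s)\to\infty$ as $s\to0$, continuity gives an $s$ with $\alpha(s)=\beta(s)$, and we use the second. In both cases,
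$$R\ge c\min_s[\alpha(s)+\beta(s)].$$

Finally, the protocol can be simulated from $rT$ independent samples, by giving each client a fresh sample when it is first selected. With $m$ samples and a uniform prior, the Bayes risk for $z_j$ is $2/(3(m+2))$. So $R\ge c/(rT)$. Averaging the last two bounds on $R$ proves the theorem. ∎

## Appendix C. Proof of Lemma 1

We use the Maurey–Pisier inequality [19]. For a Lipschitz function $F$ of a standard Gaussian vector and any real $\xi$, it states that
$$\mathbb Ee^{\xi(F-\mathbb EF)}\le\mathbb Ee^{\pi^2\xi^2\|\nabla F\|^2/8}.$$

**Parameters.** Write $\epsilon=\epsilon_i$, and set
$$A^2=c_0\log(1+\kappa^2),\quad\ell'=\log(4T/\delta),\quad b=A^2+A\sqrt{2\ell'},\quad\lambda=4\ell/\epsilon .$$
Assumption 2 gives $\ell'/\log T\le1+2/\gamma$. By the arithmetic–geometric mean inequality, $2b\le\frac12\log T+KA^2$ with $K=6+8/\gamma$.

Take $c_0\le1/(2K)$. Since $\log(1+\kappa^2)\le\kappa^2/\sqrt{1+\kappa^2}$, we get $A^2e^{KA^2}\le c_0\kappa^2$. Therefore
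$$m^2:=8Tq^2A^2e^{A^2}\le\frac{8c_0\epsilon^2}\ell,\qquad 8(\lambda+1)^2q^2A^2e^{2b}\le\frac{Cc_0\ell}{\sqrt T}\le1.\tag{11}$$
The last step holds for small $c_0$, because $\ell\le\gamma^{-1}\log T$.

**Truncation.** Let $Q=\mathcal N(0,I)^{\otimes T}$, and define
$$u_t=\langle v_t,Y_t\rangle-\|v_t\|^2/2,\qquad\psi(u)=\log(1-q+qe^u),\qquad F=\sum_t\psi(u_t\wedge b).$$
Define $u_t'$ and $F'$ in the same way from the $v_t'$. On the event $\Omega=\{u_t,u_t'\le b\text{ for all }t\}$, we have $dP/dQ=e^F$ and $dP'/dQ=e^{F'}$.

Under each mixture component of $P$ or $P'$, the variables $u_t$ and $u_t'$ are Gaussian with mean at most $A^2/2$ and variance at most $A^2$. A union bound gives $P(\Omega^c),P'(\Omega^c)\le\delta/2$.

**Moments.** Since $\psi'(u)\le qe^{u_+}$,
$$\|\nabla F\|^2\le q^2A^2\sum_te^{2(u_t\wedge b)_+}.$$
Under $Q$, the exponentials in this sum are independent, are at most $e^{2b}$, and have mean at most $2e^{A^2}$. Apply the Maurey–Pisier inequality with $\pi^2/8\le2$. By (11), we may use $e^x\le1+2x$ for $x\in[0,1]$ in each factor, which gives
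$$\mathbb E_Qe^{\xi(F-\mathbb E_QF)}\le e^{\xi^2m^2}\qquad\text{for }|\xi|\le2(\lambda+1).\tag{12}$$
The same bound holds for $F'$.

As $\mathbb E_Qe^F\le1$, we have $\mathbb E_QF\le0$. As $\mathbb E_Qe^{F'}\ge P'(\Omega)\ge e^{-\delta}$, inequality (12) with $\xi=1$ gives $\mathbb E_QF'\ge-\delta-m^2$.

**Privacy.** By Markov's inequality, Cauchy–Schwarz and (12),
$$P(\Omega,\ F-F'>\epsilon)\le e^{-\lambda\epsilon}\,\mathbb E_Qe^{(\lambda+1)F-\lambda F'}\le\exp\big(-4\ell+\lambda\delta+5(\lambda+1)^2m^2\big).$$
Assumption 1 gives $\delta/\epsilon\le\sqrt\delta\le1/4$, so $\lambda\delta\le\ell$. For small $c_0$, (11) gives $5(\lambda+1)^2m^2\le\ell$. The probability is then at most $\delta^2\le\delta/2$. Hence $P(dP/dP'>e^\epsilon)\le\delta$, which proves the first claim.

For the second claim, bounding each factor's KL divergence by its $\chi^2$ divergence gives
$$\mathsf H^2(P,Q)\le\mathrm{KL}(P\|Q)\le Tq^2(e^{A^2}-1)\le c_0\epsilon^2/\ell.$$
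The same holds for $P'$. The triangle inequality and $c_0\le1/4$ finish the proof. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

**Privacy.** Fix a client $i$ and let $\kappa_i=\epsilon_i/(q_i\sqrt{T\ell})$.

Suppose that $q_i<1$. Then every client in its block has $a_j=a$, and $\kappa_i\ge b/(\rho\sqrt T)$. Generate the block's choice in round $t$ in two stages. First draw a fallback $j_t$, possibly nobody, from the block's law conditioned on not choosing $i$. Then replace it by $i$ with probability $q_i$.

Condition on all fallbacks and on the choices of the other blocks. After a shift that does not depend on $x_i$, the transcript has the form in Lemma 1 with $v_t=a(x_i-x_{j_t})$, where $x_{j_t}=0$ if the fallback is nobody. The lemma applies because $4a^2\le c_0\log(1+\kappa_i^2)$.

Suppose instead that $q_i=1$. Then $i$ is alone in its block, so $v_t=a_ix_i$. Here $\kappa_i\le\bar\epsilon$, and
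$$a_i^2\le\frac{c_0\kappa_i^2}{16\bar\epsilon^2}\le c_0\log(1+\kappa_i^2).$$
Lemma 1 applies again.

Both conclusions of Lemma 1 survive averaging over the conditioned variables, whose law does not depend on the data. So the algorithm is regular.

**Risk.** Given the data, $\hat\theta$ has mean $\sum_i(e_i/b)x_i$. This weighted mean is unbiased for $\theta$, with mean squared error at most $\|e\|_2^2/b^2$. Sampling adds at most
$$\sum_{i:q_i<1}\frac{q_ia^2}{TZ^2}\le\frac2{\rho T}.$$
The Gaussian noise adds $d/(TZ^2)$, and
$$TZ^2=\frac{c_0}{16\bar\epsilon^2}\,\Phi^2(\rho\sqrt T,b).\tag{13}$$
This proves (3).

Now take $G=[n]$, $\rho=r$ and $e=(\epsilon/\sqrt\ell)^s$ for the minimizing $s$. The better of this estimator and $\hat\theta=0$ has risk at most $C\Psi(\epsilon/\sqrt\ell)$. ∎

**Corollary 1.** Part 1 combines Theorems 1 and 2. For the other parts, rescale $s$ along with the budgets, so that only the logarithm in $\Psi$ changes. Put $\kappa=\|\epsilon^s\|_1/(r\sqrt T)$.

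Part 2 follows from $\log(1+\kappa^2/\ell)\ge\ell^{-1}\log(1+\kappa^2)$.

For part 3, note that $\kappa\ge\ell$ implies
$$\log(1+\kappa^2/\ell)\ge\log(1+\kappa)\ge\tfrac12\log(1+\kappa^2).$$
Under the first condition, $\kappa\ge\ell$ for all $s\ge\min_i\epsilon_i$. Under the second, (2) reduces the claim to $\kappa=E/(r\sqrt T)\ge\ell$. ∎

## Appendix E. Proof of Theorem 3

**Lower bound.** As in Appendix B, assume $R\le1/12$. Apply Lemma 5 to each group with unit weights, and use Lemma 2:
$$\frac d6\le C\sum_m\sqrt{V_{\mathcal G_m}}\ \Phi_m(h).$$
For joint protocols, (5) gives $V_{\mathcal G_m}\le dR$ for each $m$. For separate protocols, the groups use disjoint sets of releases, so $\sum_mV_{\mathcal G_m}\le dR$ and Cauchy–Schwarz applies. In both cases $d/6\le C\sqrt{dR\,\Gamma(h)}$, as required.

**Upper bound.** Let $h=\epsilon/\sqrt\ell$. Set up Algorithm 1 on each group with $r_m\ge1$, using $\rho=r_m$ and $e_i=h_i$. Call its normalizer $Z_m$.

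For a separate protocol, run these copies independently. By (1), (3) and $d\ge n$, they give independent unbiased estimates with risks at most $Cd/\Phi_m^2$. Averaging them with weights proportional to $\Phi_m^2$ gives risk at most $Cd/\Gamma_{\rm sep}$.

For a joint protocol, add the contributions of all groups and a single $\mathcal N(0,I)$ vector in each round. Output $\sum_tY_t/(T\sum_mZ_m)$. The privacy proof in Appendix D is unchanged, since it conditions on all other blocks.

By the risk calculation there, together with (1) and (13), group $m$ contributes total variance at most $C|\mathcal G_m|/T$ to $\frac1T\sum_tY_t$. The noise contributes $d/T$. The risk is therefore at most $C(d+n)/\Gamma_{\rm joint}$.

In either case, output $0$ instead if the bound exceeds $1$. ∎
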